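# A Short Convergence Proof for On-Policy LSPI in Continuous State and Action Spaces, with an Extension to Polynomial Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Ma & Powell (2010) that on-policy least squares policy iteration (LSPI) converges in the mean when finitely many known basis functions span the value functions. We end each policy evaluation once the least singular value of the sample matrix is large enough, and Doob's inequality then bounds the mean error. The proof uses no ergodic theorem, mixing condition, limiting matrix or truncation, and it yields an explicit bound. The stopping time has to depend on the data: if run lengths are fixed beforehand, as in the original proof, the mean error can be infinite at every iteration. We also treat smooth value functions of unknown form.

## 1 Introduction

A discounted Markov decision process is solved through Bellman's equation

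$$V^*(x)=\sup_{u\in\Gamma(x)}\big\{C(x,u)+\gamma\,\mathbb E[V^*(x_{t+1})\mid x_t=x,\,u_t=u]\big\}.$$

For continuous states and actions, Ma & Powell (2010), henceforth MP, alternate two operations. They evaluate the current policy along its own trajectory by least squares temporal difference learning (LSTD), and then act greedily on the estimate. Their main result, Theorem 3 together with Corollary 6.1, is that the mean supremum distance from the estimates to $V^*$ tends to zero.

We prove this result for the same estimator under the same hypotheses. After $m$ transitions the LSTD error is essentially $A_m^{-1}S_m$, where the matrix $A_m$ is observed and $S_m$ is a martingale with bounded increments. If we stop when $|A_m^{-1}|\le\alpha m^{-3/4}$, the error is at most $\alpha\sup_m m^{-3/4}|S_m|$. This supremum has a bounded mean whatever the chain. Properties of the chain are needed only to show that we stop eventually.

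One qualification is unavoidable. MP's corollary does not specify the length of an evaluation. Their proof fixes it before the evaluation starts, while a remark afterwards suggests a stopping criterion based on the data. **The version with predetermined lengths is false**, as Proposition 1 shows. We prove the full conclusion with a stopping rule. For predetermined lengths we prove convergence in the mean of the policies' values and of the truncated estimates.

Section 2 reviews earlier work, and Section 3 states the assumptions and the algorithm. Sections 4, 5 and 6 treat policy evaluation, exact policy iteration and approximate policy iteration. Section 7 gives the polynomial extension, and Section 8 concludes. The main result is Theorem 3, which relies only on Lemmas 4.1, 4.2 and 5.1 and Theorem 1.

## 2 Literature Review

### 2.1 Policy evaluation and policy iteration

LSTD is due to Bradtke & Barto (1996), and LSPI to Lagoudakis & Parr (2003). The shortest standard proof of consistency applies a law of large numbers to the normal equations and shows that the limiting matrix is positive definite (Tsitsiklis & Van Roy (1997), Nedić & Bertsekas (2003)). To obtain that law in a continuous state space, MP use the theory of T-chains, petite sets and Harris recurrence from Meyn & Tweedie (1993). This route gives almost sure convergence but does not control the mean.

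Lazaric et al. (2012) analyze a pathwise variant of LSTD by martingale methods. They pass to bounds for LSPI using truncation and $\beta$-mixing. Tagorti & Scherrer (2014) obtain high probability bounds without truncation, under exponential mixing. MP assume no mixing rate.

The propagation of errors through policy iteration is due to Bertsekas & Tsitsiklis (1996, Section 6.2); see also Bertsekas (2013). Lemma 5.1 is a condensed form of that argument and is not new.

### 2.2 Discussion of related works

Sampling until the observed information is large is a classical idea in sequential estimation (Lai & Siegmund (1983), Konev & Pergamenshchikov (1997)). For LSTD, the closest works are Lazaric et al. (2012), whose pathwise view we adopt, and Prashanth et al. (2013), who use a stopping time to secure a nondegenerate sample matrix.

The resolvent, absorbing set and martingale devices in Lemma 4.2 are standard (Meyn & Tweedie (1993)). Proposition 1 is an instance of the known lack of moments of instrumental variable estimators (Mariano (1977)). Our contribution is the combination in the last column of Figure 1.

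| Task | MP | Other work | Here |
|---|---|---|---|
| Long-run behavior | Harris theory and law of large numbers | Law of large numbers, or mixing | One resolvent identity |
| Invertibility | Assumed, or orthonormal bases and collapsed transitions | Positive definiteness | Part of the stopping rule |
| Mean error | Uniform integrability (fails) | Tail bounds and truncation | Doob's inequality |

*Figure 1: Ingredients of the policy evaluation step.*

## 3 Preliminaries and the algorithm

We write $\|\cdot\|$ for the supremum norm, $|\cdot|$ for the Euclidean and operator norms, and $\sigma(A)=\min_{|z|=1}|Az|$. As in MP, policies, selections and errors are taken to be measurable.

### 3.1 Markov decision processes and post-decision states

Let $0<\gamma<1$, suppose $|C|\le R$, and put $K=R/(1-\gamma)$. A decision $u\in\Gamma(x)$ in state $x$ produces a post-decision state $y=x^u\in\mathcal Y$. The law of the next state $x'$ depends only on $y$.

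A stationary policy $\pi$ has value $V^\pi$ and post-decision value $J^\pi(y)=\mathbb E[V^\pi(x')\mid y]$, both bounded by $K$. Put $V^*=\sup_\pi V^\pi$ and $e(\pi)=\|V^*-V^\pi\|\le 2K$. Define

$$M_\pi V(x)=C(x,\pi(x))+\gamma\,\mathbb E[V(x')\mid x^{\pi(x)}],\qquad MV(x)=\sup_{u\in\Gamma(x)}\big\{C(x,u)+\gamma\,\mathbb E[V(x')\mid x^u]\big\}.$$

Then $M_\pi V^\pi=V^\pi$, and for any constant $c$,

$$V\le V'+c\quad\Longrightarrow\quad M_\pi V\le M_\pi V'+\gamma c.\tag{1}$$

**Assumption 3.1.** There is a known $\phi:\mathcal Y\to\mathbb R^F$ with $|\phi|\le L$ such that every policy has $J^\pi=\phi^T\theta^\pi$ for some $\theta^\pi$.

### 3.2 The Markov chain of a policy

Under a fixed policy the post-decision states $y_0,y_1,\dots$ form a Markov chain with kernel $P$. For a nonzero measure $\psi$, the chain is *$\psi$-irreducible* if every set of positive $\psi$-measure is reached from every state with positive probability. It is *Harris recurrent* if these probabilities equal one. It is *weak Feller* if $P$ preserves bounded continuous functions.

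**Assumption 3.2.** For each policy, the chain is $\psi$-irreducible and has an invariant probability $\mu$, and the components of $\phi$ are linearly independent in $L^2(\mu)$. In addition, one of the following holds.

- **(F)** The chain is weak Feller on a compact state space, and $\phi$ is continuous.
- **(H)** The chain is Harris recurrent.

MP work in setting (F) and deduce (H) from it. We accept either and do not use that deduction. Both of their conditions on the basis, orthonormality or an invertible correlation matrix, imply the independence assumed here.

### 3.3 Algorithm details

Write $\phi_i=\phi(y_i)$ and $C_i=C(x_{i+1},\pi(x_{i+1}))$. The LSTD estimate is $\theta_m=A_m^{-1}b_m$, taken as zero if $A_m$ is singular, where

$$A_m=A_0+\sum_{i<m}\phi_i(\phi_i-\gamma\phi_{i+1})^T,\qquad b_m=b_0+\sum_{i<m}\phi_iC_i.$$

Least squares (LS) has $A_0=0$ and $b_0=0$. By the Sherman–Morrison formula, recursive least squares (RLS) started from a matrix $B_0$ and a vector $\theta_0$ has $A_0=B_0^{-1}$ and $b_0=A_0\theta_0$. We allow any fixed $A_0,b_0$, and stop at

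$$\tau(\alpha)=\inf\{m\ge1:\ \sigma(A_m)\ge m^{3/4}/\alpha\}.\tag{2}$$

Let $\mathbb E_n$ denote expectation given everything before iteration $n$.

> **Step 0.** Choose $\pi_0$ and tolerances $\alpha_n>0$, $\delta_n\ge0$. For $n=0,1,\dots$ do Steps 1–3.
>
> **Step 1.** Follow $\pi_n$ from any initial state until time $\tau=\tau(\alpha_n)$.
>
> **Step 2.** Set $\hat J_n=\phi^T\theta_\tau$ and $\hat V_n(x)=C(x,\pi_n(x))+\gamma\hat J_n(x^{\pi_n(x)})$.
>
> **Step 3.** Let $\pi_{n+1}(x)$ maximize $C(x,u)+\gamma\hat J_n(x^u)$ over $u\in\Gamma(x)$ to within $d_n$, uniformly in $x$, where $\mathbb E_nd_n\le\delta_n$.

*Figure 2: MP's LS/RLS policy iteration with the stopping rule (2).*

## 4 Convergence of policy evaluation

Fix a policy $\pi$ and an initial distribution, and let Assumptions 3.1 and 3.2 hold. The first lemma controls the noise, and the second shows that the evaluation ends.

**Lemma 4.1 (Maximal inequality)** *Let $S_m$ be a martingale in a Euclidean space, with $S_0=0$ and increments of norm at most $B$. Then $\mathbb E\sup_{m\ge1}m^{-3/4}|S_m|\le6B$. In particular, $S_m=o(m)$ almost surely.*

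**Proof:** Doob's inequality and orthogonality of increments give $\mathbb E\max_{j\le m}|S_j|^2\le4\,\mathbb E|S_m|^2\le4mB^2$. Summing over the blocks $2^k\le m<2^{k+1}$,

$$\mathbb E\sup_{m\ge1}m^{-3/2}|S_m|^2\le\sum_{k\ge0}2^{-3k/2}\cdot4\cdot2^{k+1}B^2<36B^2.\qquad∎$$

**Lemma 4.2 (Termination)** *Almost surely, $\limsup_m\sigma(A_m)/m>0$.*

**Proof:** The matrix function $H=\sum_{j\ge0}2^{-j-1}P^j(\phi\phi^T)$ is bounded and positive semidefinite, and it satisfies $\phi\phi^T=2H-PH$. Hence

$$\sum_{i<m}\phi_i\phi_i^T=\sum_{i<m}H(y_i)+\sum_{i<m}\big[H(y_{i+1})-PH(y_i)\big]+H(y_0)-H(y_m).$$

The sum of the bracketed terms is a martingale, so it is $o(m)$ by Lemma 4.1. Uniformly over unit vectors $z$, the inequality $ab\le(a^2+b^2)/2$ gives

$$|A_mz|\ge z^TA_mz\ge(1-\gamma)\sum_{i<m}(z^T\phi_i)^2-O(1).$$

With $h(y)$ the least eigenvalue of $H(y)$, we obtain

$$\sigma(A_m)\ge(1-\gamma)\sum_{i<m}h(y_i)-o(m)\quad\text{almost surely}.\tag{3}$$

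We claim that $h>0$ everywhere. Otherwise $D=\{y:z^TH(y)z=0\}$ is nonempty for some $z\ne0$. Since $2H=\phi\phi^T+PH$, the function $z^T\phi$ vanishes on $D$ and the chain cannot leave $D$. Irreducibility forces $\psi(D^c)=0$, so $D$ can be reached from every state. But $\mathbb P_\mu(y_0\notin D,\ y_j\in D)=\mu(D)-\mu(D)=0$ for all $j$. Thus $\mu(D)=1$, which contradicts linear independence.

By (3), it remains to show that $Z=\{m^{-1}\sum_{i<m}h(y_i)\to0\}$ is a null event. Under (F), $h$ is continuous and positive on a compact set, so $Z$ is empty.

Under (H), shift invariance of $Z$ and bounded convergence give

$$\mathbb E_\mu[h(y_0)1_Z]=\mathbb E_\mu\Big[1_Z\,\frac1m\sum_{i<m}h(y_i)\Big]\longrightarrow0.$$

So $N=\{y:\mathbb P_y(Z)=0\}$ has $\mu(N)=1$. The stationary chain never enters $N^c$, whence $\psi(N^c)=0$. By (H), the chain enters $N$ almost surely from any state, and the Markov property gives $\mathbb P(Z)=0$. ∎

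Without (F) or (H), the same proof applies to $\mu$-almost every initial state.

**Theorem 1 (Mean error of stopped LSTD)** *There is a constant $\kappa$, independent of the policy and the initial distribution, such that for every $\alpha>0$ the time $\tau=\tau(\alpha)$ is almost surely finite and*

$$\mathbb E\|\phi^T\theta_\tau-J^\pi\|\le\kappa\alpha.$$

*For LS one may take $\kappa=12KL^2$.*

**Proof:** Lemma 4.2 shows that $\tau$ is finite. Put

$$\xi_i=C_i+\gamma J^\pi(y_{i+1})-J^\pi(y_i)=V^\pi(x_{i+1})-J^\pi(y_i).$$

Then $|\xi_i|\le2K$, and $\xi_i$ has mean zero given the history up to $y_i$. So $S_m=\sum_{i<m}\phi_i\xi_i$ is a martingale with increments bounded by $2KL$. By Assumption 3.1,

$$b_m-A_m\theta^\pi=(b_0-A_0\theta^\pi)+S_m.\tag{4}$$

The number $c_0=\sup_\pi|b_0-A_0\theta^\pi|$ is finite, because $\theta\mapsto\|\phi^T\theta\|$ is a norm and $\|J^\pi\|\le K$. By (2) and (4),

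$$|\theta_\tau-\theta^\pi|\le\alpha\Big(c_0+\sup_{m\ge1}m^{-3/4}|S_m|\Big).$$

Lemma 4.1 gives the claim with $\kappa=L(c_0+12KL)$. ∎

If RLS is restarted from an earlier estimate, then $b_0$ depends on the past. Stopping at $\tau(\alpha/(1+|b_0|))$ again gives a uniform constant, by the same proof.

We also recover the consistency of $\theta_m$ asserted in MP's Theorem 1 and Corollary 4.1. The main theorem does not use it.

**Corollary 4.1** *Almost surely, $\theta_m\to\theta^\pi$.*

**Proof:** By (3), (4) and Lemma 4.1, it suffices that $\liminf m^{-1}\sum_{i<m}h(y_i)>0$. Under (F) this is immediate. Under (H), Birkhoff's theorem says that these averages converge $\mathbb P_\mu$-almost surely. The shift-invariant event that their lower limit is zero is therefore $\mathbb P_\mu$-null, like $Z$, and the last step of Lemma 4.2 applies to it. ∎

## 5 Almost sure convergence of exact policy iteration

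One inequality serves both exact and approximate policy iteration.

**Lemma 5.1 (Policy improvement)** *If $MV^\pi\le M_{\pi'}V^\pi+\eta$, then $e(\pi')\le\gamma e(\pi)+\eta/(1-\gamma)$.*

**Proof:** Let $s=\sup_x(MV^\pi-V^{\pi'})(x)$, which is finite. Then $V^\pi\le MV^\pi\le V^{\pi'}+s$, so (1) gives

$$MV^\pi\le M_{\pi'}V^\pi+\eta\le V^{\pi'}+\gamma s+\eta.$$

Thus $s\le\eta/(1-\gamma)$. For any policy $\rho$, (1) also gives

$$V^\rho=M_\rho V^\rho\le MV^\pi+\gamma e(\pi)\le V^{\pi'}+s+\gamma e(\pi).$$

Take the supremum over $\rho$. ∎

Let $q^*(x,u)=C(x,u)+\gamma\,\mathbb E[V^*(x')\mid x^u]$. In MP's model the state and action spaces are compact and the data, including $\Gamma$, are continuous. It is standard that $V^*$ and $q^*$ are then continuous, with $V^*(x)=\max_{u\in\Gamma(x)}q^*(x,u)$ (Stokey et al. (1989)).

**Theorem 2 (Exact LSPI)** *Let Assumptions 3.1 and 3.2 hold. If each evaluation uses $\lim_m\theta_m$ and each maximization is exact, then almost surely $e(\pi_n)\le2K\gamma^n$ for all $n$. If moreover the model is compact and continuous as above, and each $q^*(x,\cdot)$ has a unique maximizer $\pi^*(x)$, then almost surely $\pi_n\to\pi^*$ uniformly.*

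**Proof:** By Corollary 4.1, applied conditionally at each iteration, almost surely all evaluations are exact. Lemma 5.1 with $\eta=0$ gives the first claim.

For the second, take any states $x_n$ and any subsequence along which $(x_n,\pi_n(x_n),\pi^*(x_n))\to(x,u,u')$. The graph of $\Gamma$ is closed, so $u,u'\in\Gamma(x)$. We have

$$q^*(x_n,\pi_n(x_n))\ge V^{\pi_n}(x_n)\ge V^*(x_n)-e(\pi_n),\qquad q^*(x_n,\pi^*(x_n))=V^*(x_n).$$

So both $u$ and $u'$ maximize $q^*(x,\cdot)$, and $u=u'$. By compactness, $|\pi_n(x_n)-\pi^*(x_n)|\to0$ for every sequence $x_n$, which is uniform convergence. ∎

We read MP's single-valued arg max as uniqueness of the maximizer. No other result here needs it.

## 6 Convergence in the mean of approximate policy iteration

### 6.1 The main theorem

Case (a) below is MP's Theorem 3, and case (b) is their Corollary 6.1.

**Theorem 3 (Convergence in the mean)** *Suppose that one of the following holds.*

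*(a) The policies $\pi_n$ and estimates $\hat V_n$ come from any approximate policy iteration with*

$$\mathbb E_n\|\hat V_n-V^{\pi_n}\|\le\epsilon_n,\qquad\mathbb E_n\|M\hat V_n-M_{\pi_{n+1}}\hat V_n\|\le\delta_n.$$

*(b) They come from the LS or RLS algorithm of Figure 2 under Assumptions 3.1 and 3.2, and $\epsilon_n=\kappa\alpha_n$.*

*Then*

$$\mathbb E\|\hat V_n-V^*\|\le\epsilon_n+2K\gamma^n+\frac1{1-\gamma}\sum_{i<n}\gamma^{n-1-i}(\delta_i+2\gamma\epsilon_i).\tag{5}$$

*In particular, $\mathbb E\|\hat V_n-V^*\|\to0$ whenever $\epsilon_n,\delta_n\to0$. If the tolerances are summable, then also $\mathbb E_n\|\hat V_n-V^*\|\to0$ almost surely.*

**Proof:** In case (a), let $a_n$ and $d_n$ be the two norms in the hypothesis. In case (b), let $a_n=\|\hat J_n-J^{\pi_n}\|$, so that $\mathbb E_na_n\le\epsilon_n$ by Theorem 1.

In both cases $\|\hat V_n-V^{\pi_n}\|\le a_n$. Also, $\pi_{n+1}$ maximizes to within $d_n$ an objective that differs from $C(x,u)+\gamma J^{\pi_n}(x^u)$ by at most $\gamma a_n$. So Lemma 5.1 applies with $\eta=d_n+2\gamma a_n$, and

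$$e(\pi_{n+1})\le\gamma e(\pi_n)+\frac{d_n+2\gamma a_n}{1-\gamma}.\tag{6}$$

Take expectations, iterate, and use $\mathbb E_n\|\hat V_n-V^*\|\le\epsilon_n+e(\pi_n)$ to obtain (5). Its right side tends to zero with the tolerances, by dominated convergence for the geometric series. Summable tolerances give $\sum_n\mathbb E\,e(\pi_n)<\infty$, so $e(\pi_n)\to0$ almost surely. ∎

**Remark:** MP state their limit for the random variables $\mathbb E_n\|\hat V_n-V^*\|$ without naming a mode of convergence. Theorem 3 gives $L^1$ convergence in general, and almost sure convergence for their example $\epsilon_n=\delta_n=\gamma^n$.

Without summability, almost sure convergence can fail. Take one state, reward $u\in[0,1]$ and exact evaluation. Independently for each $n$, let $\pi_{n+1}$ be $0$ with probability $\delta_n=1/(n+1)$ and $1$ otherwise. The worst policy then occurs infinitely often.

### 6.2 Predetermined run lengths

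MP's proof infers that $\theta_m$ is uniformly bounded from the continuity of matrix inversion. Bounded matrices need not have bounded inverses, and the step cannot be repaired.

**Proposition 1** *For each $\gamma\in(0,1)$ there is a problem satisfying MP's hypotheses in which LS has $\mathbb E\|\hat V-V^*\|=\infty$ for every fixed run length $m\ge1$.*

**Proof:** Let the states be independent and uniform on $[0,1]$, let decisions have no effect, and put $x^u=x$, $C(x,u)=x-\frac12$ and $\phi(y)=y$. Every policy has $J^\pi=0$, which lies in the span of $\phi$. The correlation matrix is $\frac13-\frac\gamma4>0$. Here $\|\hat V-V^*\|=\gamma|\theta_m|$, with

$$\theta_m=\frac{\sum_{i<m}y_i(y_{i+1}-\frac12)}{\sum_{i<m}y_i(y_i-\gamma y_{i+1})}.$$

At $(y_0,\dots,y_{m-1})=(0,\dots,0,\gamma/4)$, the denominator is $\frac{\gamma^2}4(\frac14-y_m)$ and the numerator is $\frac\gamma4(y_m-\frac12)$. So $\theta_m$ has a simple pole at $y_m=\frac14$.

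Both expressions are affine in $y_m$, with coefficients continuous in the other variables. A simple pole in $(0,1)$ therefore persists for a set of $(y_0,\dots,y_{m-1})$ of positive measure. Tonelli's theorem gives $\mathbb E|\theta_m|=\infty$. ∎

The same argument works from the fixed state $y_0=0$ when $m\ge2$. It works for RLS with any given initialization if $\phi$ is multiplied by a large enough constant. The following statement does survive.

**Proposition 2** *Let Assumptions 3.1 and 3.2 hold, with $\delta_n\to0$. Each run length can be chosen before that run starts so that $\mathbb E\,e(\pi_n)\to0$ and $\|\hat V_n-V^*\|\to0$ in probability. The latter convergence holds in the mean if $\hat V_n$ is truncated to $[-K,K]$.*

**Proof:** Put $\bar a_n=\min(a_n,K/\gamma)$. By Corollary 4.1 and bounded convergence, some run length gives $\mathbb E_n\bar a_n\le\gamma^n$. Since $e\le2K$, inequality (6) remains true with $\bar a_n$ in place of $a_n$. Thus $\mathbb E\,e(\pi_n)\to0$. Also $a_n\to0$ in probability, and the truncated estimate lies within $2\bar a_n$ of $V^{\pi_n}$. ∎

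## 7 Extension with polynomial approximation

We now drop Assumption 3.1 and, like MP, take $\mathcal Y$ to be an interval, say $[0,1]$. MP's Theorems 4 and 5 use polynomials multiplied by $\sqrt{c/f}$, where $c$ is the Chebyshev weight and $f$ is the continuous positive invariant density or an estimate of it. Every such function tends to $0$ or $\pm\infty$ at the endpoints, so these bases cannot approximate even $J^\pi\equiv1$ uniformly.

Unweighted polynomials attain MP's bound in the mean, without density estimation or collapsed transitions. We use three classical facts, in this section only.

- For a Harris recurrent chain with invariant probability $\mu$ and any bounded measurable $g$, we have $m^{-1}\sum_{i<m}g(y_i)\to\mu(g)$ almost surely from every state (Meyn & Tweedie (1993, Chapter 17)).
- The vector $\phi$ of the first $F$ orthonormal Legendre polynomials on $[0,1]$ satisfies $|\phi|^2\le\sum_{j<F}(2j+1)=F^2$.
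- By Jackson's theorem, a function in $C^1[0,1]$ has uniform distance $o(1/F)$ from the polynomials of degree less than $F$ (Rivlin (1969)).

**Theorem 4 (Mean error bound with polynomials)** *Suppose that for each policy $J^\pi\in C^1[0,1]$, and that its chain is Harris recurrent with an invariant density bounded below by some $\beta>0$. Fix $\epsilon>0$. For each policy there are $F$ and $k$ such that LSTD with the first $F$ Legendre polynomials, stopped at*

$$\tau_k=\inf\{m\ge k:\ \sigma(A_m)\ge(1-\gamma)\beta m/2\},$$

*has $\mathbb E\|\phi^T\theta_{\tau_k}-J^\pi\|\le\epsilon$. With these evaluations and $\delta_n=\delta$,*

$$\limsup_n\mathbb E\|\hat V_n-V^*\|\le\frac{\delta+(1+\gamma^2)\epsilon}{(1-\gamma)^2}.$$

**Proof:** Write $J=J^\pi$ and $T=I-\gamma P$. By Jensen's inequality and invariance, $P$ is nonexpansive in $L^2(\mu)$. Hence $\langle g,Tg\rangle_\mu\ge(1-\gamma)\|g\|_\mu^2$.

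Lemma 4.1 lets us replace the summands of $A_m$ and $b_m$ by their conditional means, at a cost of $o(m)$. Thus, almost surely,

$$A_m/m\to A=\mu\big(\phi\,(T\phi)^T\big),\qquad b_m/m\to b=\mu(\phi\,TJ).$$

Since $\|z^T\phi\|_\mu^2\ge\beta|z|^2$, we have $\sigma(A)\ge(1-\gamma)\beta$, so each $\tau_k$ is finite. The stopping rule bounds $|\theta_{\tau_k}|$ by a constant independent of $k$. By bounded convergence, $\mathbb E\|\phi^T\theta_{\tau_k}-\bar J\|\to0$ as $k\to\infty$, where $\bar J=\phi^TA^{-1}b$.

Let $p$ be a best uniform approximation to $J$ of degree less than $F$, and put $g=\bar J-p$. As $T(\bar J-J)$ is orthogonal in $L^2(\mu)$ to the span of $\phi$,

$$(1-\gamma)\|g\|_\mu^2\le\langle g,Tg\rangle_\mu=\langle g,T(J-p)\rangle_\mu\le2\|g\|_\mu\|J-p\|.$$

Also $\|g\|\le F\beta^{-1/2}\|g\|_\mu$. Therefore

$$\|\bar J-J\|\le\Big(1+\frac{2F}{(1-\gamma)\sqrt\beta}\Big)\|J-p\|\longrightarrow0\quad\text{as }F\to\infty.$$

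Choose $F$, and then $k$, so that each of the two errors is at most $\epsilon/2$. The proof of (5) now gives the limit bound $\epsilon+(\delta+2\gamma\epsilon)/(1-\gamma)^2$, which equals the stated one. ∎

## 8 Conclusion

With an observable stopping rule, convergence in the mean of on-policy LSPI follows from a maximal inequality, a resolvent identity and the usual improvement bound. The rule needs no knowledge of the chain, and the constants in (5) do not depend on how fast it mixes. Slow mixing can lengthen the evaluations, and we have not bounded their duration. Doing so uniformly over policies, under a quantitative recurrence assumption, is a natural next step.

## References

Bertsekas, D. (2013), *Abstract Dynamic Programming*, Athena Scientific.

Bertsekas, D. & Tsitsiklis, J. (1996), *Neuro-Dynamic Programming*, Athena Scientific.

Bradtke, S. & Barto, A. (1996), 'Linear least-squares algorithms for temporal difference learning', *Machine Learning* **22**, 33–57.

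Konev, V. & Pergamenshchikov, S. (1997), 'On guaranteed estimation of the mean of an autoregressive process', *Annals of Statistics* **25**(5), 2127–2163.

Lagoudakis, M. & Parr, R. (2003), 'Least-squares policy iteration', *Journal of Machine Learning Research* **4**, 1107–1149.

Lai, T. L. & Siegmund, D. (1983), 'Fixed accuracy estimation of an autoregressive parameter', *Annals of Statistics* **11**(2), 478–485.

Lazaric, A., Ghavamzadeh, M. & Munos, R. (2012), 'Finite-sample analysis of least-squares policy iteration', *Journal of Machine Learning Research* **13**, 3041–3074.

Ma, J. & Powell, W. B. (2010), 'Convergence analysis of on-policy LSPI for multi-dimensional continuous state and action-space MDPs and extension with orthogonal polynomial approximation', manuscript, Princeton University.

Mariano, R. (1977), 'Finite sample properties of instrumental variable estimators of structural coefficients', *Econometrica* **45**(2), 487–496.

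Meyn, S. & Tweedie, R. (1993), *Markov Chains and Stochastic Stability*, Springer.

Nedić, A. & Bertsekas, D. (2003), 'Least squares policy evaluation algorithms with linear function approximation', *Discrete Event Dynamic Systems* **13**, 79–110.

Prashanth, L. A., Korda, N. & Munos, R. (2013), 'Concentration bounds for temporal difference learning with linear function approximation: the case of batch data and uniform sampling', arXiv:1306.2557.

Rivlin, T. (1969), *An Introduction to the Approximation of Functions*, Blaisdell.

Stokey, N., Lucas, R. & Prescott, E. (1989), *Recursive Methods in Economic Dynamics*, Harvard University Press.

Tagorti, M. & Scherrer, B. (2014), 'Rate of convergence and error bounds for LSTD(λ)', arXiv:1405.3229.

Tsitsiklis, J. & Van Roy, B. (1997), 'An analysis of temporal-difference learning with function approximation', *IEEE Transactions on Automatic Control* **42**(5), 674–690.
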